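# A short proof of the Marčenko–Pastur law for linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Aue and Paul determined the limiting spectral distribution of the symmetrized sample autocovariance matrices of a $p$-dimensional linear process with simultaneously diagonalizable coefficients, in the regime $p/n\to c\in(0,\infty)$. This paper gives a short, self-contained proof of their theorem. The time axis is cut into short blocks and a discrete Fourier transform is taken within each block. The transformed blocks are independent for every innovation distribution, and removing one of them from the resolvent yields the limiting equations. No Gaussian comparison, truncation or moment combinatorics is needed, and real and complex processes of finite or infinite order are treated at once.

## 1. Introduction

When the dimension $p$ of the data is comparable to the sample size $n$, the eigenvalues of a sample covariance matrix do not settle near their population values. For observations with independent, identically distributed (i.i.d.) entries, their empirical spectral distribution (ESD) converges instead to the law of Marčenko and Pastur [12]. In time series analysis the same question arises for the sample autocovariance matrices of every lag.

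Pfaffel and Schlemm [15] and Yao [16] answered it at lag zero when the coordinates are independent copies of a univariate linear process. Jin et al. [10] treated symmetrized autocovariances of independent observations, and Bai and Wang [2] gave another derivation for that case. Liu, Aue and Paul [11] allowed dependence across both time and coordinates. They considered linear processes with simultaneously diagonalizable Hermitian coefficients and described the limit at every lag through a Stieltjes kernel.

The proof in [11] begins with complex Gaussian moving averages of finite order, for which a Fourier transform of the whole sample produces independent vectors. Further arguments truncate the innovations, remove Gaussianity by the Lindeberg principle, pass to infinite order and cover the real case. Namdari, Aue and Paul [14] also go through the Gaussian case in their work on weighted periodograms.

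A second proof is due to Bhattacharjee and Bose [7], whose results extend to noncommuting coefficients and to polynomials in the autocovariances. They embed the innovations in a Wigner matrix, compute limiting moments by asymptotic freeness, and recover the equations from a moment recursion. Separate truncation arguments then weaken the moment conditions and reach infinite order. For related results on sample covariance matrices of sums of separable models, see Deitmar [8].

The contribution of this paper is a direct proof of the theorem of [11]. It rests on two observations: (i) up to an error that is negligible in trace norm, the autocovariance matrix is a sum of i.i.d. matrices, each built from the Fourier transform of a short block of innovations; (ii) within a short block, the Fourier vectors need only be uncorrelated, because their cross terms are too few to matter. The computation that [11] carries out for Gaussian processes can therefore be done for the general process from the start.

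Several ingredients come from earlier work. Averaging periodograms over short blocks is the method of Bartlett [6]. Blocking was used for random matrices by Banna and Merlevède [4] and Banna, Merlevède and Peligrad [5], there in preparation for a Gaussian comparison. Circular approximation followed by a Fourier transform appears in Hachem, Loubaton and Najim [9] and in [11]. The resolvent computation is a block version of the usual leave-one-out argument with quadratic forms; see Bai and Zhou [3] and Yaskov [17]. The form of the deterministic equivalent, the use of McDiarmid's inequality, and the compactness and contraction arguments for the kernel follow [11]. No result of these papers is assumed.

Section 2 states the theorem and Section 3 outlines its proof. The block approximation is established in Section 4, and the proof is completed in Section 5.

## 2. Main result

Let $Z_{jt}$, $j\ge1$, $t\in\mathbb Z$, be i.i.d. real or complex random variables with
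$$
\mathbb E Z_{jt}=0,\qquad \mathbb E|Z_{jt}|^2=1,\qquad \mu_4=\mathbb E|Z_{jt}|^4<\infty, \tag{2.1}
$$
and put $Z_t=(Z_{1t},\dots,Z_{pt})^T$. The linear process and its symmetrized sample autocovariance at a fixed integer lag $\tau\ge0$ are
$$
X_t=\sum_{\ell=0}^\infty A_\ell Z_{t-\ell},\qquad
C_\tau=\frac1{2n}\sum_{t=1}^{n-\tau}\bigl(X_tX_{t+\tau}^*+X_{t+\tau}X_t^*\bigr).
$$
Throughout, $p=p(n)$ and $p/n\to c\in(0,\infty)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_1$ the trace norm. The Stieltjes transform of a finite measure $\mu$ on $\mathbb R$ is $\int(x-z)^{-1}d\mu(x)$, where $z$ lies in the upper half plane $\mathbb C^+$. The letter $v$ always stands for $\operatorname{Im}z$.

**Assumption 2.1.** The $p\times p$ Hermitian matrices $A_\ell$ may be random, are independent of the innovations, and satisfy the following with probability one.

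(a) For all large $p$ and all $\ell$, $\|A_\ell\|\le a_\ell$, where $a=\sum_\ell a_\ell<\infty$.

(b) For each $p$ there are a unitary matrix $U$ and points $\lambda_1,\dots,\lambda_p\in\mathbb R^m$ such that
$$
U^*A_\ell U=\operatorname{diag}\bigl(f_{\ell,p}(\lambda_1),\dots,f_{\ell,p}(\lambda_p)\bigr),\qquad \ell\ge0.
$$
Here, for each $\ell$, the functions $f_{\ell,p}:\mathbb R^m\to\mathbb R$ converge uniformly to a fixed continuous function $f_\ell$.

(c) The empirical distribution $F_p^A$ of $\lambda_1,\dots,\lambda_p$ converges weakly to a nonrandom probability distribution $F^A$.

Every point in the support of $F^A$ is a limit of points $\lambda_{j(p)}$, so $|f_\ell|\le a_\ell$ on that support. Clipping $f_\ell$ and $f_{\ell,p}$ to $[-a_\ell,a_\ell]$ therefore changes neither the matrices nor any integral against $F^A$, and it preserves (b). Assume this has been done, and define
$$
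h(\lambda,\nu)=\Bigl|\sum_{\ell=0}^\infty e^{i\ell\nu}f_\ell(\lambda)\Bigr|^2,\qquad
m_\nu=\int h(\lambda,\nu)\,dF^A(\lambda).
$$
Then $h$ is continuous and $0\le h\le a^2$. The function $h_p$ built in the same way from the $f_{\ell,p}$ converges uniformly to $h$.

A *Stieltjes kernel* is a function $K$ on $\mathbb C^+\times[0,2\pi]$, measurable in $\nu$, such that each $K(\cdot,\nu)$ is the Stieltjes transform of a measure of total mass $m_\nu$. In particular, $K(\cdot,\nu)=0$ when $m_\nu=0$.

**Theorem 2.1** (Liu, Aue and Paul [11]). *Suppose that (2.1) and Assumption 2.1 hold. Then exactly one Stieltjes kernel $K_\tau$ satisfies*
$$
K_\tau(z,\nu)=\int\left[\frac1{2\pi}\int_0^{2\pi}\frac{\cos(\tau\nu')\,h(\lambda,\nu')}{1+c\cos(\tau\nu')K_\tau(z,\nu')}\,d\nu'-z\right]^{-1}h(\lambda,\nu)\,dF^A(\lambda) \tag{2.2}
$$
*for all $z\in\mathbb C^+$ and $\nu\in[0,2\pi]$. With probability one, the ESD of $C_\tau$ converges weakly to a nonrandom probability distribution $F_\tau$, whose Stieltjes transform is*
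$$
s_\tau(z)=\int\left[\frac1{2\pi}\int_0^{2\pi}\frac{\cos(\tau\nu)\,h(\lambda,\nu)}{1+c\cos(\tau\nu)K_\tau(z,\nu)}\,d\nu-z\right]^{-1}dF^A(\lambda). \tag{2.3}
$$

**Remark 2.1.** This statement contains both the complex and the real case, Theorems 2.1 and 2.2 of [11]. That paper also assumes $A_0=I$, $\sum_\ell\ell a_\ell<\infty$ and, in the complex case, independent real and imaginary parts of equal variance. These conditions are not used here. Summability of the $a_\ell$ is also the condition in [7].

## 3. The structure of the proof

Define the matrix transfer and power transfer functions
$$
\psi(\nu)=\sum_{\ell=0}^\infty e^{i\ell\nu}A_\ell,\qquad
H(\nu)=\psi(\nu)\psi(\nu)^*=U\operatorname{diag}\bigl(h_p(\lambda_j,\nu)\bigr)_{j\le p}U^*.
$$
Choose the block length $b=\lceil n^{1/3}\rceil$, put $N=\lfloor n/b\rfloor$, and let $J_k=\{(k-1)b+1,\dots,kb\}$ for $k=1,\dots,N$. For $r=1,\dots,b$, set $\nu_r=2\pi r/b$ and $\gamma_r=\cos(\tau\nu_r)$. The proof works with
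$$
Y_{kr}=\frac1{\sqrt{nb}}\,\psi(\nu_r)\sum_{t\in J_k}e^{it\nu_r}Z_t,\qquad
\tilde C=\sum_{k=1}^N\sum_{r=1}^b\gamma_rY_{kr}Y_{kr}^*. \tag{3.1}
$$
The $N$ blocks $(Y_{k1},\dots,Y_{kb})$ are i.i.d., whatever the law of the innovations.

Two errors govern the choice of $b$. Replacing $C_\tau$ by $\tilde C$ alters the products $Z_tZ_u^*$ near the ends of the blocks, a proportion of order $1/b$ for each fixed pair of moving average lags. Removing one block from the resolvent of $\tilde C$ produces, at each frequency, $b-1$ cross terms of size $n^{-1/2}$. Both errors vanish because $b\to\infty$ and $b=o(\sqrt n)$.

Besides elementary analysis and probability, two standard results are used.

* *McDiarmid's inequality* [13]. If a real function $T$ of $N$ independent random elements changes by at most $\kappa$ when one argument is changed, then $\mathbb P(|T-\mathbb ET|\ge x)\le2\exp(-2x^2/(N\kappa^2))$.
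* *The Stieltjes continuity theorem* [1, Theorem B.9]. If the Stieltjes transforms of probability measures converge on $\mathbb C^+$ to that of a probability measure, then the measures converge weakly to it.

By independence and Fubini's theorem, it suffices to prove Theorem 2.1 for a fixed realization of the coefficients satisfying (a)–(c). From now on the $A_\ell$ are therefore nonrandom and $n$ is large. By (a),
$$
\|\psi(\nu)\|\le a,\qquad
\|H(\nu)-H(\nu')\|\le2a\sum_\ell a_\ell\,|e^{i\ell(\nu-\nu')}-1|, \tag{3.2}
$$
so $H$ is bounded and uniformly continuous, uniformly in $p$.

## 4. Transformation to independent blocks

**Lemma 4.1.** *With probability one, $p^{-1}\|C_\tau-\tilde C\|_1\to0$.*

*Proof.* Given $\ell,\ell'\ge0$, write $d=\tau+\ell-\ell'$. For $t\in J_k$, let $t\oplus d$ be the element of $J_k$ congruent to $t+d$ modulo $b$. The average $b^{-1}\sum_re^{ij\nu_r}$ equals one if $b$ divides $j$ and zero otherwise. Expanding the series, which converge absolutely almost surely, therefore gives
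$$
\begin{aligned}
\frac1n\sum_{t=1}^{n-\tau}X_tX_{t+\tau}^*
&=\frac1n\sum_{\ell,\ell'}A_\ell\Bigl(\sum_{t=1-\ell}^{n-\tau-\ell}Z_tZ_{t+d}^*\Bigr)A_{\ell'}^*,\\
\sum_{k,r}e^{i\tau\nu_r}Y_{kr}Y_{kr}^*
&=\frac1n\sum_{\ell,\ell'}A_\ell\Bigl(\sum_{t=1}^{Nb}Z_tZ_{t\oplus d}^*\Bigr)A_{\ell'}^*.
\end{aligned}
$$
The Hermitian parts of these two matrices are $C_\tau$ and $\tilde C$.

Each of the two inner sums has at most $n$ terms, and they share at least $Nb-N|d|-\tau-\ell$ terms. The number $n_{\ell\ell'}$ of terms left after cancellation is thus at most $2n$, and it is $o(n)$ for fixed $\ell,\ell'$. Bound each remaining term by
$$
\|A_\ell Z_tZ_u^*A_{\ell'}^*\|_1\le\tfrac12a_\ell a_{\ell'}\bigl(\|Z_t\|^2+\|Z_u\|^2\bigr).
$$
This yields
$$
\frac1p\|C_\tau-\tilde C\|_1\le V:=\sum_{\ell,\ell'}a_\ell a_{\ell'}V_{\ell\ell'},\qquad
V_{\ell\ell'}=\frac1{np}\sum_t\omega_t\|Z_t\|^2,
$$
with nonrandom weights $\omega_t=\omega_t(\ell,\ell',n)\ge0$ that sum to $n_{\ell\ell'}$. Each time index occurs at most twice in each inner sum, so $\omega_t\le2$. Hence
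$$
\mathbb EV_{\ell\ell'}=\frac{n_{\ell\ell'}}n,\qquad
\operatorname{Var}V_{\ell\ell'}\le\frac{p\mu_4\sum_t\omega_t^2}{n^2p^2}\le\frac{4\mu_4}{np}.
$$
Dominated convergence gives $\mathbb EV\to0$. Minkowski's inequality gives $\operatorname{Var}V\le4a^4\mu_4/(np)$, which is summable in $n$. Chebyshev's inequality and the Borel–Cantelli lemma now show that $V\to0$ almost surely. $\square$

## 5. Proof of the main result

Let $R=R(z)=(\tilde C-zI)^{-1}$, and let $R_k$ be the same resolvent with the $k$th block omitted from (3.1). Both have norm at most $1/v$. Put
$$
\bar R=\mathbb ER,\qquad K_n(z,\nu)=\frac1p\operatorname{tr}[\bar R(z)H(\nu)],
$$
and abbreviate $Y_r=Y_{1r}$ and $H_r=H(\nu_r)$. Note that $R_1$ is independent of $(Y_1,\dots,Y_b)$.

For a Stieltjes kernel $K$, write
$$
g_K(z,\nu)=\frac{\cos(\tau\nu)}{1+c\cos(\tau\nu)K(z,\nu)},\qquad
w_K(z,\lambda)=\frac1{2\pi}\int_0^{2\pi}g_K(z,\nu)h(\lambda,\nu)\,d\nu.
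$$
The denominator of $g_K$ never vanishes: it equals one if $m_\nu\cos(\tau\nu)=0$, and it is not real otherwise. In each use below $g_K(z,\cdot)$ is bounded, so $w_K$ is well defined. Moreover,
$$
\operatorname{Im}g_K=-c|g_K|^2\operatorname{Im}K\le0,\qquad\text{and hence}\qquad|w_K-z|\ge v. \tag{5.1}
$$
The bracket in (2.2) and (2.3) is $w_{K_\tau}-z$.

### 5.1. Concentration of traces and quadratic forms

**Lemma 5.1.** *Fix $z\in\mathbb C^+$. Then $p^{-1}\operatorname{tr}[R-\bar R]\to0$ almost surely. Furthermore, uniformly in $r$ and in $q\ne r$,*
$$
\mathbb E\|Y_r\|^4=O(1),\qquad
\mathbb E|Y_q^*R_1Y_r|^2=O(1/n),\qquad
\mathbb E\Bigl|Y_r^*R_1Y_r-\frac pnK_n(z,\nu_r)\Bigr|^2=O(b/n).
$$

*Proof.* Let $D$ be nonrandom with $\|D\|\le1$. The matrix $R-R_k$ has rank at most $b$ and norm at most $2/v$, so
$$
|\operatorname{tr}[D(R-R_k)]|\le2b/v. \tag{5.2}
$$
Changing one block thus changes $n^{-1}\operatorname{tr}[DR]$ by at most $4b/(nv)$. McDiarmid's inequality, applied to the real and imaginary parts, gives
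$$
\mathbb P\bigl(|n^{-1}\operatorname{tr}[D(R-\bar R)]|\ge x\bigr)\le4\exp\Bigl(-\frac{x^2v^2n}{16b}\Bigr).
$$
The first assertion follows by the Borel–Cantelli lemma. Integrating the tail bound also gives
$$
\mathbb E\,|n^{-1}\operatorname{tr}[D(R-\bar R)]|^2=O(b/n). \tag{5.3}
$$

Next, stack $Z_1,\dots,Z_b$ into a vector $\xi\in\mathbb C^{pb}$. For a nonrandom matrix $Q$,
$$
\xi^*Q\xi-\operatorname{tr}Q=\sum_iQ_{ii}(|\xi_i|^2-1)+\sum_{i<j}\bigl(Q_{ij}\bar\xi_i\xi_j+Q_{ji}\bar\xi_j\xi_i\bigr).
$$
The summands are centered and uncorrelated, for real and complex entries alike. Hence $\mathbb E|\xi^*Q\xi-\operatorname{tr}Q|^2\le2\mu_4\|Q\|_F^2$.

For a nonrandom $p\times p$ matrix $M$ and any $q,r$, one has $Y_q^*MY_r=\xi^*Q\xi$, where the $(t,u)$ block of $Q$ is
$$
(nb)^{-1}e^{i(u\nu_r-t\nu_q)}\,\psi(\nu_q)^*M\psi(\nu_r).
$$
This matrix satisfies $\operatorname{tr}Q=\delta_{qr}n^{-1}\operatorname{tr}[MH_r]$ and $\|Q\|_F^2\le a^4\|M\|^2p/n^2$. Therefore
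$$
\mathbb E[Y_q^*MY_r]=\frac{\delta_{qr}}n\operatorname{tr}[MH_r],\qquad
\operatorname{Var}(Y_q^*MY_r)\le2\mu_4a^4\|M\|^2\frac p{n^2}. \tag{5.4}
$$
Taking $M=I$ gives the bound on $\mathbb E\|Y_r\|^4$. Conditioning on $R_1$ and taking $M=R_1$ gives the second bound. The same choice with $q=r$, together with (5.2) and (5.3), gives the third. $\square$

### 5.2. The deterministic equivalent

The following proposition is the core of the proof.

**Proposition 5.1.** *Fix $z\in\mathbb C^+$, and let $K$ be a continuous Stieltjes kernel such that $K_n(z,\cdot)\to K(z,\cdot)$ uniformly along a subsequence. Put*
$$
W=\frac1{2\pi}\int_0^{2\pi}g_K(z,\nu)H(\nu)\,d\nu.
$$
*Then, along that subsequence and for all nonrandom matrices $D$ of uniformly bounded norm,*
$$
\frac1p\operatorname{tr}[D\bar R]-\frac1p\operatorname{tr}[D(W-zI)^{-1}]\to0.
$$

*Proof.* The function $1+c\cos(\tau\nu)K(z,\nu)$ is continuous and nonzero on $[0,2\pi]$, so it is bounded away from zero. By (5.1), $\operatorname{Im}x^*(W-zI)x\le-v\|x\|^2$ for every vector $x$, and so $\|(W-zI)^{-1}\|\le1/v$. Thus $B=(W-zI)^{-1}D$ is nonrandom and bounded in norm.

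The resolvent identity reads
$$
R_1=R+\sum_{q=1}^b\gamma_qRY_qY_q^*R_1.
$$
Multiply it by $Y_r^*B$ on the left and $Y_r$ on the right. With $\varepsilon_{qr}=Y_q^*R_1Y_r-\delta_{qr}\,cK(z,\nu_r)$, the result is
$$
Y_r^*BR_1Y_r=\bigl(1+c\gamma_rK(z,\nu_r)\bigr)Y_r^*BRY_r+\sum_{q=1}^b\gamma_q(Y_r^*BRY_q)\,\varepsilon_{qr}. \tag{5.5}
$$
All estimates that follow are uniform in $q$ and $r$. Since $|Y_r^*BRY_q|\le\|B\|\|Y_r\|\|Y_q\|/v$, Lemma 5.1 shows that, in $L^2$,
$$
Y_r^*BRY_q=O(1),\qquad\varepsilon_{rr}=o(1),\qquad\varepsilon_{qr}=O(n^{-1/2})\quad(q\ne r).
$$
By the Cauchy–Schwarz inequality, the sum in (5.5) has expectation $o(1)+O(bn^{-1/2})=o(1)$. By (5.4) and (5.2), the left side has expectation $n^{-1}\operatorname{tr}[B\bar RH_r]+o(1)$. Multiplying by the bounded factor $g_K(z,\nu_r)$ gives
$$
\gamma_r\,\mathbb E[Y_r^*BRY_r]=\frac1ng_K(z,\nu_r)\operatorname{tr}[B\bar RH_r]+o(1).
$$
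Now use $I+zR=R\tilde C$, the fact that the blocks are i.i.d., and $Nb/p=O(1)$:
$$
\begin{aligned}
\frac1p\operatorname{tr}[B(I+z\bar R)]
&=\frac Np\sum_{r=1}^b\gamma_r\,\mathbb E[Y_r^*BRY_r]\\
&=\frac{Nb}n\cdot\frac1p\operatorname{tr}\Bigl[B\bar R\;\frac1b\sum_{r=1}^bg_K(z,\nu_r)H_r\Bigr]+o(1).
\end{aligned}
$$
Here $Nb/n\to1$. By (3.2) and the continuity of $g_K(z,\cdot)$, the Riemann sum differs from $W$ by $o(1)$ in norm. Consequently
$$
\frac1p\operatorname{tr}B=\frac1p\operatorname{tr}[B\bar R(W-zI)]+o(1)=\frac1p\operatorname{tr}[D\bar R]+o(1).\qquad\square
$$

### 5.3. Existence, uniqueness and convergence

The next lemma shows that no mass is lost in the limit.

**Lemma 5.2.** *Let $D$ be nonrandom, positive semidefinite and uniformly bounded in norm, with $p^{-1}\operatorname{tr}D\to\rho$. If $p^{-1}\operatorname{tr}[D\bar R(z)]\to S(z)$ on $\mathbb C^+$ along a subsequence, then $S$ is the Stieltjes transform of a measure of mass $\rho$.*

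*Proof.* By the spectral theorem, $p^{-1}\operatorname{tr}[D\bar R(z)]$ is the Stieltjes transform of a measure of mass $p^{-1}\operatorname{tr}D$. By Helly's theorem, $S$ is the Stieltjes transform of a vague limit of these measures. The mass of that limit is $\lim_{v\to\infty}(-iv)S(iv)$.

By (5.4), $\mathbb E\|\tilde C\|_1\le\sum_{k,r}\mathbb E\|Y_{kr}\|^2\le a^2p$. Therefore
$$
\Bigl|\frac1p\operatorname{tr}[D(I+z\bar R)]\Bigr|=\frac1p\bigl|\mathbb E\operatorname{tr}[DR\tilde C]\bigr|\le\frac{a^2\|D\|}v.
$$
Thus $\rho+ivS(iv)=O(1/v)$, and the mass is $\rho$. $\square$

**Proposition 5.2** (Existence). *Every subsequence has a further subsequence along which $K_n$ converges to a Stieltjes kernel $K$ solving (2.2), and*
$$
\frac1p\operatorname{tr}\bar R(z)\to\int\frac{dF^A(\lambda)}{w_K(z,\lambda)-z},\qquad z\in\mathbb C^+. \tag{5.6}
$$

*Proof.* One has $|K_n|\le a^2/v$ and $|\partial_zK_n|\le a^2/v^2$. Together with (3.2), this makes the $K_n$ bounded and equicontinuous on compact subsets of $\mathbb C^+\times[0,2\pi]$. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a continuous function $K$. Since $p^{-1}\operatorname{tr}H(\nu)=\int h_p(\lambda,\nu)\,dF_p^A(\lambda)\to m_\nu$, Lemma 5.2 shows that $K$ is a Stieltjes kernel.

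Fix $z$ and apply Proposition 5.1. The matrix $U$ diagonalizes both $H(\nu)$ and $W$. Their eigenvalues are $h(\lambda_j,\nu)+o(1)$ and $w_K(z,\lambda_j)+o(1)$, uniformly in $j$. In view of (5.1), the choice $D=H(\nu)$ gives
$$
K_n(z,\nu)=\int\frac{h(\lambda,\nu)}{w_K(z,\lambda)-z}\,dF_p^A(\lambda)+o(1).
$$
The integrand is bounded and continuous in $\lambda$, so Assumption 2.1(c) yields (2.2). The choice $D=I$ yields (5.6) in the same way. $\square$

**Proposition 5.3** (Uniqueness). *At most one Stieltjes kernel solves (2.2).*

*Proof.* Let $K$ and $K'$ be two solutions. Fix $z$ with $v>2a^2\max\{c,\sqrt c\}$, and put $\Delta=\sup_\nu|K(z,\nu)-K'(z,\nu)|$. Both kernels are bounded by $a^2/v$, so $\Delta<\infty$ and $|g_K|,|g_{K'}|\le2$. The identity
$$
g_K-g_{K'}=c\,g_Kg_{K'}(K'-K)
$$
then gives $|w_K-w_{K'}|\le4ca^2\Delta$. Subtracting the two versions of (2.2) and using (5.1),
$$
\Delta\le\frac{4ca^4}{v^2}\,\Delta.
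$$
The factor on the right is less than one, so $\Delta=0$. For each $\nu$, the analytic functions $K(\cdot,\nu)$ and $K'(\cdot,\nu)$ thus agree on an open set, and hence on $\mathbb C^+$. $\square$

*Proof of Theorem 2.1.* Propositions 5.2 and 5.3 give the unique kernel $K_\tau$. They also show that the limit in (5.6) is always the function $s_\tau$ of (2.3), so $p^{-1}\operatorname{tr}\bar R(z)\to s_\tau(z)$ along the full sequence. By Lemma 5.2 with $D=I$, $s_\tau$ is the Stieltjes transform of a probability distribution $F_\tau$. Equations (2.2) and (2.3) show that $F_\tau$ does not depend on the realization of the coefficients.

The resolvent identity gives
$$
\Bigl|\frac1p\operatorname{tr}(C_\tau-zI)^{-1}-\frac1p\operatorname{tr}R(z)\Bigr|\le\frac{\|C_\tau-\tilde C\|_1}{pv^2}.
$$
By Lemmas 4.1 and 5.1, therefore, $p^{-1}\operatorname{tr}(C_\tau-zI)^{-1}\to s_\tau(z)$ almost surely for each $z$. With probability one this holds on a countable dense subset of $\mathbb C^+$. It then holds on all of $\mathbb C^+$, because the derivatives of these functions are bounded by $v^{-2}$. The Stieltjes continuity theorem completes the proof. $\square$
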